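Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Complexity of Convex Optimization with an Inexact Stochastic Oracle on 0/1 Polytopes

**Abstract**—Convex minimization with an inexact stochastic oracle (smoothness $L$, error $\delta$, noise $\sigma$) is studied on an arbitrary 0/1 polytope with the maximum norm and on its Cartesian powers with the root-mean-square norm. The accuracy $\varepsilon$ is assumed to satisfy $2\delta\le\varepsilon\ll\min\{L,\sigma\}$. For sufficiently high powers, the oracle complexity of randomized methods is found up to a factor $O(\ln((L+\sigma)/\varepsilon))$, except when $L\delta$ is within a constant factor of $\varepsilon^2$. It is given by the estimate for the stochastic intermediate gradient method, with the squared prox-radius replaced by a combinatorial dimension of the vertex set. For $L\delta\gg\varepsilon^2$, this is the Littlestone dimension. For $L\delta\ll\varepsilon^2$, it is the Littlestone dimension with only $\lceil L/\varepsilon\rceil$ rounds of adaptivity, which can be arbitrarily smaller. If the Vapnik–Chervonenkis dimension is bounded, the noise term is sharp up to logarithmic factors on the polytope itself, without taking powers.

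---

Since [1], convergence estimates for first-order methods have described the feasible set by one number, its radius with respect to a prox-function. On Euclidean balls of high dimension, the resulting estimates are optimal for smooth, stochastic, and inexact problems alike [1–3]. The stochastic intermediate gradient method (SIGM) of Gasnikov and Dvurechensky [4, 5], which extends [6], covers all these problems in an arbitrary norm. Euclidean lower bounds, however, do not say how far its estimate can be improved on a given non-Euclidean set. We study this question for polytopes with Boolean vertices, such as order polytopes and polytopes of unit flows in acyclic networks.

The problem is as follows. Let $Q$ be a convex compact set with more than one point in a finite-dimensional normed space. We seek

$$\varphi^*=\min_{x\in Q}\{\varphi(x):=f(x)+h(x)\},$$

where $f$ and $h$ are convex and continuous and $h$ is known. For every $x\in Q$, there is an affine function $\ell_x$ such that

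$$0\le f(y)-\ell_x(y)\le \frac L2\|y-x\|^2+\delta\qquad\forall y\in Q. \tag{1}$$

A call at $x\in Q$ returns a fresh random vector $G$ with $\mathbb EG=\nabla\ell_x$ and $\mathbb E\|G-\nabla\ell_x\|_*^2\le\sigma^2$. Let $N(\varepsilon)$ be the least number of calls with which a randomized method, knowing $Q,h,L,\delta,\sigma$, can produce $y\in Q$ with $\mathbb E\varphi(y)-\varphi^*\le\varepsilon$ on every such problem.

The oracle of [4] also returns an unbiased estimate of $\ell_x(x)$, with no bound on its variance. We omit it. Our method does not use it, and in the lower bounds it can be taken equal to $\ell_x(x)/\pi$ with an arbitrarily small probability $\pi$ and to zero otherwise.

Let $\mathcal C\subseteq\{0,1\}^n$, $|\mathcal C|\ge2$, and $P=\operatorname{conv}\mathcal C$. The feasible sets of interest are $Q=P^m$, $m\ge1$, with

$$\|x\|^2=\frac1m\sum_{j=1}^m\|x^j\|_\infty^2,\qquad \langle g,x\rangle=\frac1m\sum_{j=1}^m\langle g^j,x^j\rangle,\qquad \|g\|_*^2=\frac1m\sum_{j=1}^m\|g^j\|_1^2 .$$

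A prox-function on $P$ is a 1-strongly convex function, here with values in $[0,R^2/2]$. Averaging it over the blocks gives one on $P^m$ with the same $R$. Hence, for every $m$ and for $\delta$ at most a small multiple of $\varepsilon$, Theorem 1 of [4] with the best exponent $p$ gives

$$N(\varepsilon)=O\left(\sqrt{\frac{LR^2}{\varepsilon}}+\frac{(\sigma^2+L\delta)R^2}{\varepsilon^2}\right). \tag{2}$$

We now define the quantity that will replace $R^2$. For a set $J$ of coordinates and $s\in\{0,1\}^J$, let $\mathcal C_{J,s}=\{a\in\mathcal C:a|_J=s\}$. The set $J$ is *shattered* if all these classes are nonempty. Put

$$\Lambda_0(\mathcal C)=0,\qquad \Lambda_K(\mathcal C)=\max_{J\text{ shattered}}\Big\{|J|+\min_s\Lambda_{K-1}(\mathcal C_{J,s})\Big\}.$$

In game terms, a player names a shattered set in each of $K$ rounds, an opponent labels it, and the player scores the total number of coordinates named. The number $V=\Lambda_1$ is the Vapnik–Chervonenkis (VC) dimension. The number $\Lambda=\max_K\Lambda_K$ is the Littlestone dimension [7]. It is the largest depth of a *shattered tree*, that is, a complete binary decision tree on the coordinates in which every path agrees with some element of $\mathcal C$. By induction, $\Lambda_K$ is monotone in $K$ and in $\mathcal C$, and

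$$\Lambda_K\ge\min\{K,\Lambda\},\qquad \Lambda_{K+K'}\le\Lambda_K+\Lambda_{K'}. \tag{3}$$

Below, $c$ and $C$ are positive absolute constants. We assume that $\varepsilon>0$ and

$$2\delta\le\varepsilon\le2^{-12}\min\{L,\sigma\}, \tag{4}$$

and distinguish two cases:

$$\text{(I)}\quad L\delta\le2^{-12}\varepsilon^2,\quad D:=\Lambda_{\lceil L/\varepsilon\rceil};\qquad\qquad \text{(II)}\quad L\delta\ge2^{12}\varepsilon^2,\quad D:=\Lambda .$$

In either case, set

$$T=\sqrt{\frac{LD}{\varepsilon}}+\frac{(\sigma^2+L\delta)D}{\varepsilon^2}.$$

We give a method (Algorithm 1) that needs at most $CT\ln((L+\sigma)/\varepsilon)$ calls for every $\mathcal C$ and $m$ (Theorem 1). For every $\mathcal C$ and all large $m$, at least $cT$ calls are necessary (Theorem 2). For $m=1$ and bounded $V$, the term $\sigma^2D/\varepsilon^2$ is necessary up to a factor $O(\ln2\Lambda)$ (Theorem 3).

Lower bounds for particular non-Euclidean geometries were obtained in [8, 9] for stochastic problems and in [10, 11] for smooth noiseless ones. For a noiseless problem on the $\ell_1$ ball, the usual prox-function estimate was recently improved in [12]. In online optimization, prox-functions are known to be nearly optimal in great generality [13], and the Littlestone dimension governs the regret of classification [14]. The mini-batch conditional gradient method needs $O(\varepsilon^{-3})$ calls [15]; an estimate of that order corresponds to the crude inequality $D\le V\lceil L/\varepsilon\rceil$. These works do not determine $N(\varepsilon)$ for a given $\mathcal C$.

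The results have the following consequences under (4).

(1) Every prox-function has $R^2\ge\Lambda/4$. Indeed, take a vertex agreeing with a random path in a shattered tree. Its conditional mean moves by at least $1/2$ at each step, so the mean of the prox-function grows by at least $1/8$. Thus Theorem 1 is never worse than (2), apart from the logarithm. In case (I), it improves the noise term by a factor of order at least $\Lambda/\Lambda_{\lceil L/\varepsilon\rceil}$, again up to the logarithm.

(2) An oracle error that is negligible in (2) can raise the cost of the noise by an unbounded factor. For $P=\{0\le x_1\le\dots\le x_n\le1\}$, we have $\Lambda_K=\min\{K,\lfloor\log_2(n+1)\rfloor\}$. With $m=1$, case (I) takes $O(L\sigma^2\varepsilon^{-3}\ln((L+\sigma)/\varepsilon))$ calls for all $n$. Case (II) requires $\Omega(\sigma^2\varepsilon^{-2}\ln n/\ln\ln n)$ calls, even if $\delta\ll\varepsilon$ and $L\delta\ll\sigma^2$.

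(3) The numbers $V$ and $\Lambda$ alone do not determine the complexity. Given $r_1\ge\dots\ge r_s\ge1$, take a block of $r_1$ coordinates. Let each of its labelings activate its own block of $r_2$ coordinates, and so on, with inactive blocks equal to zero. Every shattered set lies in one block, and an opponent who always answers with ones confines the play to one branch. Hence $\Lambda_K=r_1+\dots+r_K$ for $K\le s$. In particular, on high powers, every rate $\varepsilon^{-\beta}$ with $2\le\beta\le3$ occurs, up to logarithms, over arbitrarily long ranges of $\varepsilon$.

We begin with the method, which makes sense for any $Q$. An *array* consists of dual vectors $\zeta_{ti}$, $t\le K$, $i\le b$, on a finite filtered probability space. Row $t$ is $\mathcal F_t$-measurable, and its entries are independent and centered given $\mathcal F_{t-1}$. Write $\bar\zeta_t=\frac1b\sum_i\zeta_{ti}$ and $v_t=\frac1b\sum_i\mathbb E\|\zeta_{ti}\|_*^2$. Let $\Gamma_{K,b}$ be the least number such that, for all arrays,

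$$\mathbb E\max_{x\in Q}\Big\langle\sum_t\bar\zeta_t,x\Big\rangle\le\Gamma_{K,b}\Big(K\sum_tv_t\Big)^{1/2}.$$

The prox-function will vary with the iteration. Its construction is a finite-horizon, batched form of the martingale construction in [13, 16]; see also [17].

**Lemma 1.** *For any $K$, $b$, and $\lambda>0$, there are closed convex functions $\tilde d_0,\dots,\tilde d_K$ on $Q$, with values in $[-K\Gamma_{K,b}^2/(4\lambda),0]$, such that*

$$\mathbb E\tilde d_t(z)\ge\tilde d_{t-1}(\mathbb Ez)+\mathbb E\langle\bar\zeta,z\rangle-\frac\lambda b\sum_i\mathbb E\|\zeta_i\|_*^2 \tag{5}$$

*for all independent centered square-integrable $\zeta_1,\dots,\zeta_b$ and every random $z\in Q$, possibly dependent on them. For any $\kappa>0$, there are closed convex functions $d_0,\dots,d_K$ on $Q$, with values in $[-4\kappa K\Gamma_{K,1}^2,0]$, such that*

$$\mathbb Ed_t(z)\ge d_{t-1}(\mathbb Ez)+\kappa\,\mathbb E\|z-\mathbb Ez\|^2. \tag{6}$$

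**Proof.** Taking the supremum over arrays with $K-t$ rows, put

$$\Psi_t(W)=\sup\Big\{\mathbb E\max_{x\in Q}\Big\langle W+\sum_s\bar\zeta_s,x\Big\rangle-\lambda\sum_sv_s\Big\}.$$

This function is convex and Lipschitz. It exceeds the support function of $Q$ by an amount between $0$ and $K\Gamma_{K,b}^2/(4\lambda)$. Therefore its conjugate $\tilde d_t$ has domain $Q$ and the stated range.

Attaching a nearly optimal array to each outcome of a finitely valued row gives

$$\mathbb E\Psi_t(W+\bar\zeta)-\frac\lambda b\sum_i\mathbb E\|\zeta_i\|_*^2\le\Psi_{t-1}(W).$$

For a general row, the same inequality follows by approximating each $\zeta_i$ in mean square by its conditional expectations on finite partitions of its range. Now average the inequality $\tilde d_t(z)\ge\langle W+\bar\zeta,z\rangle-\Psi_t(W+\bar\zeta)$ and maximize over $W$. This proves (5).

For (6), take $b=1$ and $\lambda=1/(16\kappa)$. Choose $U$ with $\|U\|_*=\|z-\mathbb Ez\|$ and $\langle U,z-\mathbb Ez\rangle=\|z-\mathbb Ez\|^2$. Apply (5) to $\zeta=2\kappa(U-\mathbb EU)$, using $\mathbb E\|U-\mathbb EU\|_*^2\le4\mathbb E\|U\|_*^2$. ∎

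Given $K$ and $b$, we put $S=\Gamma_{K,1}$ and use Lemma 1 with

$$\theta=\min\Big\{1,\frac{8S}{K}\sqrt{\frac L\delta}\Big\},\qquad\kappa=\frac{4L}\theta,\qquad\lambda=\frac{\Gamma_{K,b}}{2\sigma K},$$

where $\theta=1$ if $\delta=0$. Let $A_t=t(t+1)/2$, $B_t=\max\{t,\theta t^2/2\}$, and $\tau_t=t/B_t$. Among several minimizers, the one of least Euclidean norm is chosen.

### ALGORITHM 1: SIGM WITH VARYING PROX-FUNCTIONS

Step 1. Choose $y_0\in Q$ and set $\psi_0=0$.

**for** $t=1,\dots,K$

Step 2. Find $\hat z_t=\operatorname{argmin}_Q\{\psi_{t-1}+d_t+\tilde d_{t-1}\}$.

Step 3. Call the oracle $b$ times at $x_t=\tau_t\hat z_t+(1-\tau_t)y_{t-1}$. Let $\bar G_t$ be the average answer.

Step 4. Set $\psi_t=\psi_{t-1}+t(\langle\bar G_t,\cdot\rangle+h)$. Find $z_t=\operatorname{argmin}_Q\{\psi_t+d_t+\tilde d_t\}$.

Step 5. Set $y_t=(A_{t-1}y_{t-1}+tz_t)/A_t$.

**end for**

**Theorem 1.** 1. *For any $Q$ and $L,\sigma>0$, Algorithm 1 makes $Kb$ calls and satisfies*

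$$\mathbb E\varphi(y_K)-\varphi^*\le\frac{32LS^2}{K}+8S\sqrt{L\delta}+\delta+2\sigma\Gamma_{K,b}. \tag{7}$$

2. *Let $Q=P^m$ with any $m\ge1$, and let (4) and one of (I), (II) hold. Then*

$$N(\varepsilon)\le CT\ln\frac{L+\sigma}{\varepsilon}.$$

**Proof of part 1.** Write $\ell_t=\ell_{x_t}$ and $\bar\zeta_t=\bar G_t-\nabla\ell_t$. We have $t\le B_t\le A_t$ and $t^2/B_t\le2/\theta$. The point $y'=\tau_tz_t+(1-\tau_t)y_{t-1}$ satisfies

$$A_ty_t=(A_t-B_t)y_{t-1}+B_ty',\qquad y'-x_t=\tau_t(z_t-\hat z_t).$$

As in [5, 6], convexity and (1) give

$$A_t\varphi(y_t)\le A_{t-1}\varphi(y_{t-1})+t(\ell_t+h)(z_t)+\frac L\theta\|z_t-\hat z_t\|^2+B_t\delta. \tag{8}$$

Adding constants to $\psi_t$ does not affect the method, so we may assume that $\psi_t=\psi_{t-1}+t(\ell_t+h+\langle\bar\zeta_t,\cdot\rangle)$. Let $\mu_t=\min_Q(\psi_t+d_t+\tilde d_t)$.

Condition on the first $t-1$ iterations and put $H=\psi_{t-1}+\tilde d_{t-1}$. Apply (5) to the $b$ noise vectors multiplied by $-t$, and Jensen's inequality to $\psi_{t-1}$. We obtain

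$$\mathbb E\mu_t\ge I+t\,\mathbb E(\ell_t+h)(z_t)-\lambda t^2\sigma^2,\qquad I:=H(\mathbb Ez_t)+\mathbb Ed_t(z_t). \tag{9}$$

By Step 2 and Jensen's inequality, $I\ge H(\hat z_t)+d_t(\hat z_t)$. Let $z'$ equal $z_t$ or $\hat z_t$ according to an independent fair coin, and let $\bar z=\mathbb Ez'$. Average the last inequality with the definition of $I$ and use (6):

$$I\ge H(\bar z)+\mathbb Ed_t(z')\ge\mu_{t-1}+\kappa\,\mathbb E\|z'-\bar z\|^2\ge\mu_{t-1}+\frac\kappa4\mathbb E\|z_t-\hat z_t\|^2. \tag{10}$$

Since $\kappa/4=L/\theta$, summing (8)–(10) over $t$ yields

$$A_K\mathbb E\varphi(y_K)\le\mathbb E\mu_K-\mu_0+\lambda\sigma^2K^3+\delta A_K(1+\theta K/2).$$

Evaluation at a minimizer of $\varphi$ gives $\mathbb E\mu_K\le A_K\varphi^*$. Lemma 1 gives $-\mu_0\le16LKS^2/\theta+K\Gamma_{K,b}^2/(4\lambda)$. As $A_K\ge K^2/2$, the error is at most

$$\frac{32LS^2}{\theta K}+\frac{\theta K\delta}2+\delta+2\sigma\Gamma_{K,b}.$$

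The choice of $\theta$ gives (7). ∎

For part 2, we need to know that the noise in $K$ batches is controlled by $\Lambda_K$. Write $\Phi_j(l)=\sum_{i\le j}\binom li$. Sauer's lemma [18] states that a class of VC dimension at most $j$ on $l$ coordinates has at most $\Phi_j(l)$ elements. The next proof combines it with the sequential counting and symmetrization of [14, 19].

**Lemma 2.** *For $Q=P^m$, we have $\Gamma_{K,b}\le1$ and $\Gamma_{K,b}^2\le\dfrac{8\ln\Phi_{\Lambda_K}(2Kb)}{Kb}$.*

**Proof.** The first bound holds because $\|x\|\le1$ on $Q$. For the second, it suffices to treat $m=1$: the maximum splits over the blocks, and the Cauchy–Schwarz inequality recombines them.

Suppose first that the entries $\omega_{ti}$ of an array with $k$ rows are conditionally symmetric and have at most two nonzero coordinates each. We claim that, for every $\rho>0$ and every nonempty class $\mathcal A$ with $\Lambda_k(\mathcal A)\le j$,

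$$\mathbb E\max_{a\in\mathcal A}\exp\sum_{t,i}\Big(\rho\langle\omega_{ti},a\rangle-\frac{\rho^2}2\|\omega_{ti}\|_1^2\Big)\le\Phi_j(2kb). \tag{11}$$

This is clear for $k=0$. For $k\ge1$, condition on $\mathcal F_0$ and on the entries of the first row up to their signs. The signs are then independent and fair, and the supports lie in a fixed set $J$ with $|J|\le2b$.

Bound the maximum by the sum of the maxima over the nonempty classes $\mathcal A_{J,s}$, and put $j_s=\Lambda_{k-1}(\mathcal A_{J,s})\le j$. For a fixed $s$, the factor coming from the first row has mean at most one. By induction, applied conditionally on $\mathcal F_1$, the pattern $s$ contributes at most $\Phi_{j_s}(2(k-1)b)$.

If the patterns with $j_s\ge i$ shatter a set $J'$, then $|J'|+i\le\Lambda_k(\mathcal A)\le j$. By Sauer's lemma, there are at most $\Phi_{j-i}(2b)$ such patterns. The total is therefore at most

$$\sum_{i=0}^j\binom{2(k-1)b}{i}\Phi_{j-i}(2b)=\Phi_j(2kb),$$

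which proves (11).

Now take any array $\zeta$. For each entry, draw a coordinate $l$ with probability proportional to $|(\zeta_{ti})_l|$, and set $u_{ti}=\|\zeta_{ti}\|_1\operatorname{sign}((\zeta_{ti})_l)\,e_l$; zero entries stay zero. Draw $u'_{ti}$ from the conditional law of $u_{ti}$ given $\mathcal F_{t-1}$. All draws are independent given $\mathcal F_K$.

In the filtration enlarged by these draws, $\omega_{ti}=u_{ti}-u'_{ti}$ is an array of the above kind. Moreover, $\mathbb E[\omega_{ti}\mid\mathcal F_K]=\zeta_{ti}$ and $\mathbb E\|\omega_{ti}\|_1^2\le4\mathbb E\|\zeta_{ti}\|_1^2$. Jensen's inequality and (11) give

$$b\,\mathbb E\max_{a\in\mathcal C}\Big\langle\sum_t\bar\zeta_t,a\Big\rangle\le\frac{\ln\Phi_{\Lambda_K}(2Kb)}\rho+2\rho b\sum_tv_t.$$

It remains to minimize over $\rho$. ∎

**Proof of part 2 of Theorem 1.** Let $u=T/D$. By (4), $1\le\ln u\le C\ln((L+\sigma)/\varepsilon)$. Recall that $\Phi_j(l)\le(el/j)^j$ for $l\ge j\ge1$. By Lemma 2, there is therefore an absolute constant $C_1\ge1$ such that

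$$\Gamma_{K,b}^2\le2^{-12}/u\qquad\text{whenever}\quad\Lambda_K\le256D,\quad Kb\ge C_1T\ln u .$$

If $D=\Lambda$, take $b=1$ and $K=\lceil C_1T\ln u\rceil\ge uD$. Since $u^2\ge L/(D\varepsilon)$ and $u\ge(\sigma^2+L\delta)/\varepsilon^2$, each term of (7) other than $\delta$ is at most $\varepsilon/8$.

If $D<\Lambda$, then (I) holds, and $D\ge\lceil L/\varepsilon\rceil$ by (3). Take $K=256\lceil L/\varepsilon\rceil$ and $b=\lceil C_1T\ln u/K\rceil$. Then $K\le256D$, and $\Lambda_K\le256D$ by (3). Using $S\le1$ in the first two terms of (7), we again find that each term other than $\delta$ is at most $\varepsilon/8$.

In both cases, the error is at most $\varepsilon$ and $Kb\le CT\ln u$. ∎

We turn to lower bounds, in all of which $h=0$. Consider random functionals $w_{ti}$, $t\le k$, $i\le r$, on a finite probability space. For $t\le k$ and $A\subseteq\{1,\dots,r\}$, the entries *known at* $(t,A)$ are those in the rows before $t$ and the $w_{ti}$ with $i\in A$. All other entries are *hidden*. We call the family a *$(k,r,\alpha)$-chain* if the following conditions hold with $\eta=\alpha/(8k)$.

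(i) For every outcome, all $\|w_{ti}\|_*\le1$, and some $\bar x\in Q$ satisfies $\langle w_{ti},\bar x\rangle\ge\alpha$ for all $t,i$.

(ii) If $x\in Q$ is a function of the entries known at $(t,A)$ and $w$ is a hidden entry, then $\mathbb P(|\langle w,x\rangle|>\eta)\le\beta$. Here $\beta=1/(4k^2)$ for $r=1$, and $\beta=\frac14(kr)^{-kr-2}$ for $r>1$.

Hard functions built from shifted linear forms go back to [1], and their smoothed versions to [10, 11]. Slowing an oracle down by random erasures is the device used in [20]. The nested smoothing below has a smoothness constant that depends on the number of rows but not on their length.

**Lemma 3.** *Suppose that $Q$ admits a $(k,r,\alpha)$-chain and that*

$$L\alpha^2\ge160k\varepsilon\qquad\text{or}\qquad L\delta\alpha^2\ge32\varepsilon^2. \tag{12}$$

(a) *If $r=1$, then $N(\varepsilon)\ge k$.*

(b) *If $\sigma\alpha\ge8\varepsilon$, then $N(\varepsilon)\ge kr\alpha^2\sigma^2/(512\varepsilon^2)$.*

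**Proof.** *The function.* Let $\chi(z)=z$ for $z\ge0$ and $\chi(z)=e^z-1$ for $z\le0$. Put $s(p,q)=q+\eta\chi((p-q)/\eta)$. This function is convex and nondecreasing in each argument. It equals $p$ when $p\ge q$, and

$$\max\{p,q-\eta\}\le s(p,q)\le\max\{p,q\}. \tag{13}$$

With $M=4\varepsilon/\alpha$, define

$$Y_t(x)=\eta\ln\Big(\frac1r\sum_ie^{-\langle w_{ti},x\rangle/\eta}\Big),\qquad F_k=Y_k,\qquad F_t=s(Y_t,F_{t+1}-3\eta),\qquad f=MF_1 .$$

Then $f$ is convex, and $\nabla f(x)=-M\sum_{t,i}\pi_{ti}(x)w_{ti}$ for a probability vector $\pi(x)$.

Along a line with a unit direction vector, we have $|Y_t'|\le1$, $|F_t'|\le1$, and $Y_t''\le1/\eta$. Since $\chi''\le\chi'\le1$, almost everywhere

$$F_t''\le\chi'Y_t''+(1-\chi')F_{t+1}''+\frac{\chi'}\eta(Y_t'-F_{t+1}')^2\le\chi'\frac5\eta+(1-\chi')F''_{t+1}.$$

By induction, $f''\le5M/\eta=160k\varepsilon/\alpha^2$. Also,

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le2M\|y-x\|\le\frac L2\|y-x\|^2+\frac{2M^2}L.$$

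Hence either condition in (12) implies (1), with $\ell_x$ the tangent to $f$ at $x$.

*Good points.* For $|A|<r/2$, call $x$ *good at* $(t,A)$ if $|\langle w,x\rangle|\le\eta$ for all hidden entries $w$. At such a point, $Y_t\ge-\eta-\eta\ln2>-2\eta$. If $t<k$, then also $F_{t+1}\le\eta$ by (13). Thus $F_t=Y_t$ near $x$, so the rows after $t$ do not enter $\nabla f(x)$. Moreover, (13) gives $F_1(x)\ge-4k\eta=-\alpha/2$ and $F_1(\bar x)\le-\alpha$. A good point therefore has error at least $M\alpha/2=2\varepsilon$.

*The basic oracle.* For $r=1$, it returns $\nabla f(x)$. For $r>1$, it returns $-Mw_{ti}$ with probability $\pi_{ti}(x)$. Put $l=k\lceil r/2\rceil$. Consider a deterministic method with queries $x_1,\dots,x_{l-1}$ and output $x_l$. We show that $x_l$ is good with probability at least $3/4$.

For $r=1$, consider the auxiliary run in which the $t$th answer is computed by starting the recursion from $F_t=Y_t$. In this run, $x_t$ depends only on the rows before $t$. By (ii), with probability at least $3/4$, every $x_t$ is good at $(t,\varnothing)$. On this event, the auxiliary and actual runs coincide.

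For $r>1$, let $t(j)=\lceil j/\lceil r/2\rceil\rceil$. Fix a sequence of $l-1$ index pairs whose $j$th member lies in a row not later than $t(j)$. Consider the auxiliary run whose answers are the corresponding vectors $-Mw_{ti}$. Its point $x_j$ is a function of the entries known at $(t(j),A_j)$, for a fixed set $A_j$ with $|A_j|<r/2$.

There are at most $(kr)^{kr}$ sequences, at most $kr$ points in each run, and $kr$ entries. By (ii), with probability at least $3/4$, all points of all these runs are good. On this event, induction on $j$ shows that the actual run is one of them.

Fixing the internal randomness of a method and averaging over the chain now proves (a).

*Erasures.* For (b), let $p=4M^2/\sigma^2\le1$. With probability $p$, return the basic answer divided by $p$; otherwise return zero. This oracle is unbiased, and its variance is at most $4M^2/p=\sigma^2$.

If a method makes at most $kr/(8p)$ calls, then with probability at least $3/4$ fewer than $l$ of them are not erased. Conditionally on such an erasure pattern and on the internal randomness, the preceding argument applies. The expected error, averaged over the chain, is at least $\frac9{16}\cdot2\varepsilon>\varepsilon$. Finally, $kr/(8p)=kr\alpha^2\sigma^2/(512\varepsilon^2)$. ∎

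**Theorem 2.** *Let (4) and one of (I), (II) hold. For every $\mathcal C$, there is $m_0=m_0(\mathcal C,L,\delta,\varepsilon)$ such that $N(\varepsilon)\ge cT$ on $Q=P^m$ for all $m\ge m_0$.*

**Proof.** We first explain how to obtain a chain on a power. A similar passage to $L_2$-sums is used in Banach space theory [21].

Let $u_{ti}$ be an array with $k$ rows of length $r$ whose entries are signed coordinate vectors. Let $a\in\mathcal C$ be a random vertex with $\mathbb E\langle u_{ti},a\rangle\ge2\alpha$ for all $t,i$. Take $m$ independent copies, and set $w_{ti}=(u_{ti}^1,\dots,u_{ti}^m)$ and $\bar x=(a^1,\dots,a^m)$.

Given the known entries, the quantity $\langle w,x\rangle$ in (ii) is an average of $m$ independent centered variables bounded by one. The probability in (ii) is thus at most $1/(m\eta^2)$. The event that all $\langle w_{ti},\bar x\rangle\ge\alpha$ has probability tending to one. For large $m$, conditioning on it at most doubles probabilities and produces a $(k,r,\alpha)$-chain.

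*The noise term.* Fix $K\ge1$ and put $r=\lceil\Lambda_K/(2K)\rceil$. Let the player follow an optimal strategy in the $K$-round game. Split each named set into groups of $r$ coordinates and a remainder of fewer than $r$. Label the remainder with zeros and the groups with independent fair bits.

The remainders contain at most $K(r-1)<\Lambda_K/2$ coordinates in total. Hence every play has at least $k=\lceil\Lambda_K/(2r)\rceil$ groups. Let $u_{ti}$ be the coordinate vector of the $i$th member of group $t$, with sign $+$ for label 1 and sign $-$ for label 0. If $a$ agrees with all the labels, then $\mathbb E\langle u_{ti},a\rangle=1/2$. We obtain a $(k,r,1/4)$-chain with $k\le K$ and $kr\ge\Lambda_K/2$.

In case (I), take $K=\lfloor L/(2560\varepsilon)\rfloor\ge1$. In case (II), take $K=\Lambda$. Then (12) holds, and $\Lambda_K\ge cD$ by (3). Lemma 3(b) gives

$$N(\varepsilon)\ge c\sigma^2D/\varepsilon^2. \tag{14}$$

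*The other terms.* If $D<\Lambda$, then $D\ge L/\varepsilon$ and $L\delta\le\sigma^2$. Hence $T\le3\sigma^2D/\varepsilon^2$, and (14) suffices.

Let $D=\Lambda$. We use the majority construction of [14]. For an odd $q$, descend a shattered tree of depth $\Lambda$. At a node with coordinate $j$, draw $q$ fair signs $\xi_i$, append the $q$ one-entry rows $\xi_ie_j$, and follow the majority. For a vertex $a$ agreeing with the path, each entry $u$ satisfies

$$\mathbb E\langle u,a\rangle=\frac{\mathbb E|\xi_1+\dots+\xi_q|}{2q}\ge\frac1{4\sqrt q}$$

by Khintchine's inequality. This gives a $(q\Lambda,1,1/(8\sqrt q))$-chain, which satisfies (12) whenever

$$q\le q_0:=\max\Big\{\sqrt{\frac{L}{10240\Lambda\varepsilon}},\ \frac{L\delta}{2048\varepsilon^2}\Big\}.$$

The terms of $T$ not containing $\sigma$ sum to at most $Cq_0\Lambda$. If $q_0<1$, they are covered by (14). Otherwise, take the largest odd $q\le q_0$. Lemma 3(a) then gives $N(\varepsilon)\ge q_0\Lambda/3$. ∎

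Powers were used above to make hidden functionals almost vanish at the queries. On $P$ itself, this can be arranged by using differences of coordinates that every vertex rarely separates. The idea comes from spanning trees with low crossing number [22].

Let $V^*$ be the VC dimension of the coordinates regarded as functions on $\mathcal C$. It is known that $V^*<2^{V+1}$ [23]. Haussler's packing theorem [24] implies the following. For every probability measure $\nu$ on $\mathcal C$ and every $\gamma\in(0,1)$, there are at most $e(V^*+1)(2e/\gamma)^{V^*}$ *representative* coordinates such that each coordinate $j$ has a representative $j'$ with $\nu(a_j\ne a_{j'})\le\gamma$.

**Theorem 3.** *Let $Q=P$, let (4) hold, and put $\varkappa=V(V^*+1)\ln2\Lambda$. Then*

$$N(\varepsilon)\ge c\,\frac{\sigma^2}{\varepsilon^2}\min\Big\{\frac L\varepsilon,\frac\Lambda\varkappa\Big\}.$$

*In case (II), the minimum can be replaced by $\Lambda/\varkappa$. In particular, $N(\varepsilon)\ge c\sigma^2D/(\varkappa\varepsilon^2)$ in both cases (I) and (II).*

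**Proof.** Put $\gamma=1/(32\Lambda^3)$. By Sauer's lemma, $\mathcal C$ has at most

$$\Pi=\big(1+e(V^*+1)(2e/\gamma)^{V^*}\big)^V$$

patterns on any set of representatives. Note that $\log_2(2\Lambda\Pi)\le C\varkappa$.

Fix a shattered tree of depth $\Lambda$ and one vertex for each leaf. These vertices form a class $\mathcal A_0$ with $2^\Lambda$ elements. Every $\mathcal B\subseteq\mathcal A_0$ with $|\mathcal B|\ge2$ has a coordinate on which both values occur at least $|\mathcal B|/(2\Lambda)$ times. To see this, descend the tree, always entering the subtree that contains more elements of $\mathcal B$. The $\Lambda$ abandoned subtrees contain all elements but one. So one of them contains at least $|\mathcal B|/(2\Lambda)$ elements, and its sibling contains at least as many.

Let $\mathcal A\subseteq\mathcal A_0$ and $|\mathcal A|\ge2\Pi$. Call an ordered pair $(j,j')$ *admissible* if at least $|\mathcal A|/(2\Lambda\Pi)$ elements of $\mathcal A$ have $a_j=1$ and $a_{j'}=0$.

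For every probability measure $\nu$ on the whole class $\mathcal C$, some admissible pair satisfies $\nu(a_j\ne a_{j'})\le\gamma$. Indeed, let $\mathcal B$ consist of the elements of $\mathcal A$ with the most frequent pattern on the representatives for $\nu$. Then $|\mathcal B|\ge|\mathcal A|/\Pi\ge2$. Take a coordinate $j$ that splits $\mathcal B$ as above. Its representative $j'$ is constant on $\mathcal B$, so either $(j,j')$ or $(j',j)$ is admissible.

By the minimax theorem for matrix games, there is a distribution on admissible pairs with $\mathbb E|a_j-a_{j'}|\le\gamma$ for every $a\in\mathcal C$. By convexity,

$$\mathbb E|x_j-x_{j'}|\le\gamma\qquad\forall x\in P. \tag{15}$$

Let $1\le k\le\Lambda/\log_2(2\Lambda\Pi)$. For $t=1,\dots,k$, draw $(j,j')$ from this distribution for the class $\mathcal A_{t-1}$, and set

$$w_t=\tfrac12(e_j-e_{j'}),\qquad\mathcal A_t=\{a\in\mathcal A_{t-1}:a_j=1,\ a_{j'}=0\}.$$

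Each step is possible, since $|\mathcal A_{t-1}|\ge2^\Lambda(2\Lambda\Pi)^{1-t}\ge2\Pi$. Any $\bar x\in\mathcal A_k$ has $\langle w_t,\bar x\rangle=1/2$ for all $t$. If $x\in P$ is a function of $w_1,\dots,w_{t-1}$, then (15) and Markov's inequality give

$$\mathbb P\Big(|\langle w_t,x\rangle|>\frac1{16k}\Big)\le8k\gamma\le\frac1{4k^2}.$$

Thus we have a $(k,1,1/2)$-chain on $P$. Condition (12) holds if $k\le L/(640\varepsilon)$, and it holds for every $k$ in case (II). Lemma 3(b), with the largest allowed $k$, gives the stated bounds.

If no $k\ge1$ is allowed, then $\Lambda\le C\varkappa$, and it suffices to show that $N(\varepsilon)\ge c\sigma^2/\varepsilon^2$. Take $f(x)=\pm4\varepsilon x_j$ with a fair sign, where the coordinate $j$ is nonconstant on $\mathcal C$, and use erasures with $p=64\varepsilon^2/\sigma^2$. With at most $1/(4p)$ calls, all answers are erased with probability at least $3/4$. The expected error is then at least $3\varepsilon/2$.

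The last assertion follows because $D\le\min\{V\lceil L/\varepsilon\rceil,\Lambda\}$ in case (I), by (3). ∎

Note that the noise term dominates $T$ when $\sigma^2\ge L\varepsilon$. In this range, Theorems 1 and 3 determine $N(\varepsilon)$ in cases (I) and (II), up to logarithmic factors, on every 0/1 polytope of bounded VC dimension. We do not know whether Theorem 2 holds with $m=1$ for all $\mathcal C$. Since $\Lambda\le V\log_2(n+1)$, the values of $D$ in the two cases differ by a factor of at most $\log_2(n+1)$. Finally, all our estimates count oracle calls; we do not claim that the auxiliary problems in Algorithm 1 can be solved efficiently.
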